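# Exact Range-Only Encirclement of Non-reactive Targets with Unknown Hölder Dynamics by Randomized Anti-Synchronization Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two ranges generally place a target in space only on a circle, so two agents that orbit a moving group must learn its motion from incomplete data. We consider two discrete-time single integrators with unconstrained inputs and noise-free ranges. The targets do not react to the agents and have bounded speeds and mutual distances. They eventually obey an unknown time-invariant law of finite memory, and either their motion is bounded or the law is translation invariant. We construct one randomized controller whose anti-synchronization (AS) and encirclement errors tend to zero almost surely whenever the law is Hölder continuous with exponent above $1/3$ for independent targets, or above $1-2/(3q)$ for targets interacting in groups of at most $q$. The controller knows no parameter of the law, and chaotic motion is allowed. At exponent $1/3$, no controller can guarantee AS. For two or more targets and a horizontal orbit, no deterministic controller can guarantee exact encirclement, even for eventually Lipschitz laws. The controller establishes solvability and is not computationally efficient.

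## I. Introduction

Range-only encirclement requires mobile agents to orbit targets whose positions they cannot measure. Exact circumnavigation of a stationary target was obtained in [2], [3]. For a moving target, those works bound the residual error in terms of its speed or acceleration.

AS schemes use two agents on opposite sides of the target. In [4], the AS error is bounded for a target capable of short bursts of speed. In [5], a mean-square bound is obtained under range noise and random acceleration. The multi-vehicle scheme of [6] uses bearings and a noise-driven double-integrator target model. These works allow disturbances that we exclude, and they do not give zero error for an unknown nonlinear motion.

The closest work is that of Liu, Yuan, Meng, Su and Xie [1], whose agent model, sensors and AS objective we adopt. Their Theorem 3 asserts that a deterministic controller with a neural displacement predictor drives the AS error to zero, and the orbit error below a tolerance, for unknown continuous nonlinear displacements. Its proof uses convergence of the predictor. The Lyapunov difference in that step accounts for the change of the network weights, but not for the change of the true displacement. We show that continuity of the displacement law is insufficient for any controller, and we determine the Hölder regularity that is needed for independent targets.

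Unknown Lipschitz dynamics can be learned by interpolation when the state is measured [7], [8], but here it is not measured. Recovery of a state or signal from few generic measurements is studied in [9]–[11], and our Lemma 3 adapts the covering and transversality argument of that literature. We also borrow the set of unfalsified models from set-membership identification [12], and the use of disagreement among such models as a measure of confidence from [13]. The additional difficulty is that exact encirclement requires the excitation to vanish, while the targets may enter poorly explored regions arbitrarily late.

The contributions are as follows.

1. Under Assumptions 1–3, one randomized controller makes both the AS error and the orbit error converge to zero almost surely (Theorem 3). The orbit tolerance of [1] is removed, even when the radius changes at every step. The orbit need not be slow or persistently exciting.
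2. For independent targets, the condition $\alpha>1/3$ on the Hölder exponent is sharp, including the endpoint (Theorem 4).
3. Randomization is necessary for two or more targets and a horizontal orbit, already for laws that are eventually Lipschitz (Theorem 5).

*Notations.* $\|\cdot\|$ is the Euclidean norm. For a list of points of $\mathbb R^3$, $|\cdot|$ is the largest of their norms. Time intervals consist of integers. A number is *dyadic* if it is an integer power of two. The letter $c$ denotes positive constants that may change from line to line.

## II. Problem Formulation

### A. System models

The agents $i=1,2$ and the targets $j=1,\dots,M$ move in $\mathbb R^3$ according to

$$x_i(k+1)=x_i(k)+u_i(k),\qquad s_j(k+1)=s_j(k)+h_j(k).$$

The target center is $C(k)=\sum_j\gamma_js_j(k)$, with given positive weights of sum one. Put $p_{iC}=x_i-C$ and $p_{12}=x_1-x_2$.

Write $S=(s_1,\dots,s_M)$ and $h=(h_1,\dots,h_M)$. For a memory length $m$, the *window* at time $k$ is

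$$S[k]=(S(k-m+1),\dots,S(k)).$$

A subscript $I$ restricts these objects to a group $I$ of targets.

### B. Objective

Let a margin $b>0$ and any sequence of unit vectors $e(k)$ be prescribed, for example $e(k)=(\sin\rho k\pi,\cos\rho k\pi,0)^T$. The desired orbit is

$$\Upsilon(k)=r(k)e(k),\qquad r(k)=b+\max_j\|s_j(k)-C(k)\|. \tag{1}$$

**Definition 1.** The agents achieve *exact encirclement* if

$$E(k)=\max\{\|p_{1C}(k)+\Upsilon(k)\|,\ \|p_{2C}(k)-\Upsilon(k)\|\}\longrightarrow0 .$$

Since $\|p_{1C}+p_{2C}\|\le2E$, this implies AS, that is, $p_{1C}+p_{2C}\to0$. Moreover, $\|x_i-s_j\|\ge b-E$.

**Assumption 1.** The agents communicate, know their own positions in a common frame, and measure the labelled ranges $l_{ij}(k)=\|x_i(k)-s_j(k)\|$ exactly. The inputs $u_i(k)$ are unconstrained measurable functions of the data up to time $k$ and of random numbers.

**Assumption 2.** The target trajectory is fixed in advance. It does not depend on the agents or on their random numbers.

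**Assumption 3.** The displacements and the mutual distances of the targets are bounded. The targets can be partitioned into groups of at most $q$ members such that, for some $m\ge1$ and all sufficiently large $k$,

$$h_I(k)=f_I(S_I[k])\quad\text{for every group } I.$$

Each $f_I$ is $\alpha$-Hölder on bounded sets, where

$$1-\frac{2}{3q}<\alpha\le1. \tag{2}$$

Either the trajectory is bounded, or every $f_I$ is unchanged when one vector is added to all its arguments.

The agents know none of the objects or bounds in Assumption 3.

**Remark 1.** For independent targets, $q=1$ and (2) reads $\alpha>1/3$, whatever the memory. Locally Lipschitz laws satisfy (2) under any coupling.

## III. Estimate-Control Law

### A. Estimator design

A *class* $\mathcal F$ is specified by a partition of the targets, positive integers $m,L,P$, and a rational $\alpha$ satisfying (2), where $q$ is the largest group size. Let $d(Z,Z')$ be the largest distance in $\mathbb R^3/P\mathbb Z^3$ between corresponding points of two windows. The class consists of all maps $g$ from windows to displacements such that $g_I$ depends only on $Z_I$ and

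$$|g|\le L,\qquad |g_I(Z_I)-g_I(Z_I')|\le L\,d(Z_I,Z'_I)^\alpha .$$

There are countably many classes, and each is compact in the uniform norm. The motion *fits* $\mathcal F$ from a given time if, from then on, the mutual distances are at most $L$ and $h(k)=f(S[k])$ for one $f\in\mathcal F$.

**Lemma 1.** Under Assumption 3, the motion fits some class from some time on.

*Proof.* Decrease $\alpha$ to a rational number that still satisfies (2). Let $A$ bound the diameter of the set of points in each window. In the bounded case, let it also bound the diameter of the whole trajectory. Take an integer $P>2A+2$.

Suppose that two windows $Z_I,Z_I'$ of the trajectory have $d(Z_I,Z_I')<1$. Corresponding points then differ by a vector of $P\mathbb Z^3$ plus an error of norm at most $d(Z_I,Z_I')$. Any two of these lattice vectors differ by at most $2A+2$, so they all coincide. In the bounded case they vanish. In both cases of Assumption 3 we obtain

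$$|f_I(Z_I)-f_I(Z_I')|\le c\,d(Z_I,Z_I')^\alpha .$$

For late windows with $d\ge1$, this inequality follows from the bound on the displacements.

A real Hölder function on a subset of a metric space extends to the whole space with the same constant [14]. Extend each coordinate, truncate it, and take $L$ large. ∎

Fix a class. A sequence $W=(w_1,\dots,w_M)$ on an interval is a *$\delta$-orbit* of $g$ if

$$|W(k+1)-W(k)-g(W[k])|\le\delta$$

whenever these terms are defined. An *orbit* is a $0$-orbit. The sequence *matches* if $\|x_i(k)-w_j(k)\|=l_{ij}(k)$ for all $i,j$ throughout the interval.

If $W,W'$ are $\delta$-orbits of the same $g$ and $\delta\le\epsilon\le1$, then

$$|W_I[k]-W'_I[k]|\le\epsilon\quad\Longrightarrow\quad|W_I[k+t]-W'_I[k+t]|\le c_t\,\epsilon^{\alpha^t}. \tag{3}$$

Here $c_t$ depends only on $t$ and $L$, because one step changes a window distance $z$ to at most $z+Lz^\alpha+2\delta$.

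The design constants of the class are

$$\begin{aligned}
&D=3Mm,\qquad \theta=2-3q(1-\alpha)>0,\qquad \lambda=\theta/8,\\
&a=\lceil(6qm+2)/\theta\rceil,\qquad n=(a+3)m,\qquad \kappa=(\lambda\alpha)^{n+1},\\
&K=\tfrac{2}{\kappa\alpha}\big(D+\tfrac D\alpha+2\big),\qquad R=\lceil(K+1)/\kappa\rceil,\qquad N=Rn,\\
&\chi=\kappa\alpha^{3N+1},\qquad \omega=(K+1)/\chi^2,\qquad \ell=(N+8)L+b+7 .
\end{aligned}$$

Note that $\kappa\le\lambda\le1/4$. Two further constants $\Lambda,B\ge1$ are fixed in Theorem 2. In Sections III and IV, all remaining constants depend only on the class and on $b$.

Time is divided into *trials*, each using one class. A trial has three preliminary steps, followed by blocks $J_\nu=[k_\nu,k_{\nu+1})$, $\nu\ge1$, of $N$ steps each.

Let $V_\nu$ be the set of $g\in\mathcal F$ that have a matching orbit on $[k_1,k_\nu)$, with $V_1=\mathcal F$. Their *disagreement* at a window $Z$ is

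$$\Delta_\nu(Z)=\sup_{g,g'\in V_\nu}|g(Z)-g'(Z)|.$$

It is nonincreasing in $\nu$, and

$$|\Delta_\nu(Z)-\Delta_\nu(Z')|\le2L|Z-Z'|^\alpha. \tag{4}$$

Set $\sigma_1=1$. After block $\nu$, the estimator proceeds as follows.

1. Among all $g\in V_{\nu+1}$ and all orbits $W$ of $g$ that match on $J_\nu$, choose a pair minimizing the *score* $\max_k\Delta_{\nu+1}(W[k])$. The maximum is over the windows inside $J_\nu$.
2. Let $\delta_\nu$ be the least dyadic number that is at least this score and at least $2^{-\nu}$.
3. Continue $W$ by $g$ through $J_{\nu+1}$ and $J_{\nu+2}$. Let $\delta_\nu^+$ be the maximum of $\delta_\nu$ and of $\Delta_{\nu+1}(W[k])$ over the windows inside $[k_\nu,k_{\nu+3})$.
4. Output the forecast and its uncertainty,

$$\hat S(k)=W(k)\quad(k\in J_{\nu+1}),\qquad \sigma_{\nu+1}=\min\{1,\Lambda(\delta_\nu^+)^\chi\}. \tag{5}$$

If $V_{\nu+1}\neq\emptyset$, the feasible pairs form a nonempty compact set. The score is continuous in the pair and Borel in the data, so a minimizer exists and can be chosen measurably [15].

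### B. Controller design

For $k\in J_\nu$, the inputs are

$$u_i(k-1)=y_i(k)+\xi_i(k)-x_i(k-1). \tag{6}$$

Given the past, $\xi_1(k)$ and $\xi_2(k)$ are independent and uniform in the centered ball of radius $\eta(k)=\sigma_\nu^\kappa$. The nominal positions $y_i$ depend on the type of the block.

*Tracking blocks* ($\sigma_\nu<1$). Set $y_1=\hat C-\hat\Upsilon$ and $y_2=\hat C+\hat\Upsilon$, where the center and the orbit (1) are computed from $\hat S$.

*Search blocks* ($\sigma_\nu=1$). Set $y_{1,2}(k)=o_\nu\pm6\mathbf a(k)$, where $\mathbf a(k)$ cycles through the three coordinate vectors. After a tracking block, take $o_\nu=\hat C(k_\nu-1)$. Otherwise, let $o_\nu$ solve $p_{12}^T(k)o_\nu=\psi(k)$ for the three steps preceding $k_\nu$. Here, as in [1],

$$\psi=\tfrac12\sum_j\gamma_j\big(l_{2j}^2-l_{1j}^2+\|x_1\|^2-\|x_2\|^2\big)=p_{12}^TC .$$

The rows of this linear system have norm at most $14$, and its least singular value is at least $12-2\sqrt3>8$. The three preliminary steps are search steps with $\eta=1$, centered at the position that agent 1 held before the trial.

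A trial *stops* as soon as one of the following occurs:

- **(S1)** a range measured in a block exceeds $\ell$;
- **(S2)** in a tracking block, $\big|\|x_i(k)-\hat s_j(k)\|-l_{ij}(k)\big|>\sigma_\nu$ for some $i,j$;
- **(S3)** $V_{\nu+1}$ is empty;
- **(S4)** $\sigma_1^\omega+\dots+\sigma_{\nu+1}^\omega>B$.

The next trial then starts afresh. The trials follow a fixed list in which every class appears infinitely often.

The next two lemmas take the place of a persistent excitation condition. They hold for every fixed target trajectory. Probabilities within a trial are conditional on the history before it, so its starting time is fixed.

**Lemma 2.** Let a point $w$ and numbers $\rho>0$, $\epsilon\le1$ be determined before step $k$, with $\|w-s_j(k)\|\ge\rho$. The conditional probability that both agents satisfy

$$l_{ij}(k)\le\ell,\qquad \big|\|x_i(k)-w\|-l_{ij}(k)\big|\le\epsilon$$

is at most $\big((2\ell+1)\epsilon/(\rho\,\eta(k))\big)^2$.

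*Proof.* The function $x\mapsto\|x-w\|^2-\|x-s_j(k)\|^2$ is affine, with gradient of norm at least $2\rho$. On the stated event its absolute value at $x_i(k)$ is at most $(2\ell+1)\epsilon$. Each agent therefore lies in a fixed slab of width at most $(2\ell+1)\epsilon/\rho$. A slab of width $z$ occupies a fraction at most $z/\eta$ of a ball of radius $\eta$, and the two perturbations are independent. ∎

An interval within the blocks is *$\delta$-excited* if the trial runs throughout it, with $\eta(k)\ge\delta^\kappa$ and all ranges at most $\ell$.

Fix $g\in\mathcal F$ and an interval $J$ of $n$ steps. Let $\mathcal B(g,J,\delta)$ be the event that $J$ is $\delta$-excited and that some $\delta$-orbit $W$ of $g$ matches on $J$, although $|W(k)-S(k)|>\delta^\kappa$ at one of the last $m+1$ steps of $J$.

**Lemma 3.** There is $\delta_0>0$ such that, for $0<\delta\le\delta_0$, the probability of $\mathcal B(g,J,\delta)$ given the history before $J$ is at most $\delta^\kappa\le1/2$.

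The law $g$ need not describe the true motion.

*Proof.* Fix a group $I$, and split $J$ into $a+3$ consecutive stretches of $m$ steps. Suppose that $J$ is $\delta$-excited and that $W$ is a matching $\delta$-orbit of $g$.

*Step 1: a gap in the scales.* The $n$ numbers $|W_I(k)-S_I(k)|$ miss one of the $n+1$ intervals $(\delta^{\lambda^t},\delta^{\lambda^{t+1}}]$, $0\le t\le n$. Let $\epsilon$ be its left endpoint. Every step is then either *near*, with distance at most $\epsilon$, or *far*, with distance greater than $\epsilon^\lambda$. Also,

$$\delta\le\epsilon\le\delta^{\lambda^n}\le\delta^{4\kappa},\qquad \eta(k)\ge\delta^\kappa\ge\epsilon^\lambda .$$

*Step 2: many far steps are unlikely.* Fix $t$ and the set of far steps; the number of choices is a constant. Suppose that $a'\ge a$ far steps occur after the first stretch.

Define $\bar W_I$ by rounding the points of $W_I$ to $\epsilon\mathbb Z^3$ in the first stretch and at far steps, and by $\bar W_I=S_I$ elsewhere. Then $|\bar W_I-W_I|\le\epsilon$ on $J$.

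Matching gives $|W_I-S_I|\le2\ell$, so the first stretch of $\bar W_I$ has at most $c\epsilon^{-3qm}$ possible values. At a later far step,

$$|\bar W_I(k)-\bar W_I(k-1)-g_I(\bar W_I[k-1])|\le(L+3)\epsilon^\alpha,$$

which leaves at most $c\epsilon^{-3q(1-\alpha)}$ values. Hence $\bar W_I$ belongs to a nonrandom list of at most $c\epsilon^{-3qm-3q(1-\alpha)a'}$ sequences.

For small $\delta$, at each far step some point of $\bar W_I$ is at least $\epsilon^\lambda/2$ from its target, yet reproduces both ranges within $\epsilon$. For a fixed sequence of the list, Lemma 2 bounds the conditional probability of this by $c\epsilon^{2-4\lambda}$ at each far step. Successive conditioning and a union bound give probability at most

$$c\,\epsilon^{-3qm+(\theta-4\lambda)a'}=c\,\epsilon^{-3qm+\theta a'/2}\le c\,\epsilon\le c\,\delta^{4\kappa}.$$

Outside an event of probability at most $c\delta^{4\kappa}$, every such $W$ thus has fewer than $a$ far steps after the first stretch. One of the stretches $2,\dots,a+1$ is then entirely near.

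*Step 3: the last steps.* Start an exact orbit of $g_I$ from the true window on each of those $a$ stretches. These $a$ orbits are nonrandom. By (3), $W_I$ stays within $c\delta^{(\lambda\alpha)^n}\le c\delta^{4\kappa}$ of one of them during the last $m+1$ steps.

Suppose that $|W_I(k)-S_I(k)|>\delta^\kappa$ at such a step. Then a point of that nonrandom orbit is at least $\delta^\kappa/2$ from its target and reproduces both ranges within $c\delta^{4\kappa}$. There are boundedly many such points. By Lemma 2, this has probability at most $c\delta^{4\kappa}$.

Summing over the groups and taking $\delta_0$ small proves the lemma. ∎

**Remark 2.** Step 2 explains the exponent $1/3$. For one target, a cell of size $\epsilon$ spreads over about $\epsilon^{-3(1-\alpha)}$ cells in one step. A wrong cell passes two range tests with probability about $\epsilon^2$. The product is $\epsilon^{3\alpha-1}$.

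## IV. Convergence Analysis

We first show that the displacement law is learned along the trajectory. We then treat the position forecast and the encirclement error.

A block is *completed* if all its measurements are taken without triggering (S1) or (S2). Block $\nu$ is *sound* if $\sigma_\nu=1$, or if

$$\begin{aligned}
|\hat S(k)-S(k)|&\le\sigma_\nu &&\text{for } k\in J_\nu,\\
2\Delta_\nu(S[k])&\le\sigma_\nu &&\text{for } k_\nu-1\le k<k_{\nu+2}.
\end{aligned} \tag{7}$$

The second condition ensures that the excitation rises before the targets reach a window at which the surviving laws disagree.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let the motion fit the class from the start of a trial. There are nonrandom dyadic numbers $v_\nu\in[2^{-\nu},1]$ with

$$\#\{\nu:v_\nu\ge\epsilon\}\le c\,\epsilon^{-K}\qquad(0<\epsilon\le1) \tag{8}$$

such that, with probability at least $3/4$, the following holds for every $\nu$. If blocks $1,\dots,\nu$ are completed and sound and $v_\nu<1$, then

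$$\Delta_{\nu+1}(S[k])\le v_\nu\qquad(k_\nu\le k<k_{\nu+3}). \tag{9}$$

The constant in (8) does not depend on $\Lambda$ or $B$.

*Proof.* The true law $f$ belongs to every $V_\nu$. Let $\epsilon_0\le1/2$ be a small dyadic constant. For dyadic $\epsilon\le\epsilon_0$, put

$$\delta=\epsilon^{2/(\kappa\alpha)},\qquad T=\lceil\delta^{-D/\alpha-2}\rceil .$$

Partition the torus of windows into at most $c\delta^{-D}$ cells of $d$-diameter at most $\delta$. Choose a $\delta$-net of $\mathcal F$ with at most $\exp(c\delta^{-D/\alpha-1})$ members, all in $\mathcal F$. Such a net exists because a law is determined within $\delta$ by its values, rounded to order $\delta$, on a grid of mesh of order $\delta^{1/\alpha}$.

For each cell, list the times $t\ge k_1+n$ at which $S[t]$ lies in it. If there are at least $nT$ of them, select those numbered $n,2n,\dots,Tn$. The intervals $[t+2-n,t+1]$ attached to the selected times are disjoint and nonrandom.

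Exclude the event that, for some $\epsilon$, some cell and some member $\bar g$ of the net, $\mathcal B(\bar g,\cdot,\delta)$ occurs on all $T$ intervals. By Lemma 3, its probability is at most

$$\sum_{\epsilon\le\epsilon_0}c\,\delta^{-D}\exp(c\delta^{-D/\alpha-1})\,2^{-T}\le\tfrac14$$

when $\epsilon_0$ is small.

Call a time $k\ge k_1$ *$\epsilon$-old* if the cell of $S[k]$ was visited at least $nT+4N$ times during $[k_1,k)$. At most $c\delta^{-D}(nT+4N)\le c\epsilon^{-K}$ times are not $\epsilon$-old.

Let blocks $1,\dots,\nu$ be completed and sound, and let $k\in[k_\nu,k_{\nu+3})$ be $\epsilon$-old. All selected times of its cell then precede $k_\nu$. We claim that $\Delta_{\nu+1}(S[k])\le\epsilon$.

Otherwise, some $g\in V_{\nu+1}$ has $|g-f|>\epsilon/2$ at $S[k]$. Since $2L\delta^\alpha\le\epsilon/4$ for small $\epsilon_0$, we have $|g-f|>\epsilon/4$ on the whole cell.

Let $t$ be a selected time. Every block $\nu'$ meeting its interval satisfies $\nu'\le\nu$ and $k_{\nu'}-1\le t<k_{\nu'+2}$. As $f,g\in V_{\nu'}$, soundness gives $\sigma_{\nu'}\ge\epsilon/2\ge\delta$. The interval is therefore $\delta$-excited.

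A matching orbit $W$ of $g$ is a $\delta$-orbit of a nearest net member $\bar g$. If $W$ were within $\delta^\kappa$ of $S$ at the last $m+1$ steps of the interval, then

$$|g(S[t])-f(S[t])|\le2\delta^\kappa+L\delta^{\kappa\alpha}\le(L+2)\epsilon^2\le\epsilon/4,$$

which is false. Hence $\mathcal B(\bar g,\cdot,\delta)$ occurs on all $T$ intervals. This event was excluded, so the claim holds.

Let $v_\nu$ be the least dyadic $\epsilon\in[2^{-\nu},\epsilon_0]$ for which every time in $[k_\nu,k_{\nu+3})$ is $\epsilon$-old. Put $v_\nu=1$ if there is none. The claim gives (9). For dyadic $\epsilon\le\epsilon_0$, at most $\log_2(1/\epsilon)+3c\epsilon^{-K}$ indices have $v_\nu>\epsilon$, which gives (8). ∎

**Theorem 2.** Let Assumptions 1 and 2 hold. The constants $\Lambda$ and $B$ can be chosen, depending only on the class and on $b$, with the following property. If the motion fits the class from the start of a trial, then with probability at least $1/2$ the trial never stops and all its blocks are sound.

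*Proof.* Split every block into $R$ intervals of $n$ steps, and let $\delta_*\le\min\{\delta_0,1/2\}$.

Exclude the event that, for some $\nu$ and some dyadic $\delta\le\min\{v_\nu,\delta_*\}$, the event $\mathcal B(f,\cdot,\delta)$ occurs on all $R$ intervals of block $\nu$. By Lemma 3 and (8), its probability is at most

$$\sum_{\delta\le\delta_*}c\,\delta^{-K}\delta^{\kappa R}\le c\,\delta_* .$$

Fix $\delta_*$ so that this is at most $1/4$. The choice does not involve $\Lambda$ or $B$. Exclude also the exceptional event of Theorem 1. On the remaining event, which has probability at least $1/2$, we argue by induction.

Block 1 is sound. Suppose that the trial has reached block $\nu$ and that blocks $1,\dots,\nu$ are sound.

*Step 1: block $\nu$ is completed.* In a tracking block, (7) rules out (S2). The forecast radius is at most $b+L+2$, so all ranges are at most $2L+b+4\le\ell$.

In a search block, $\|o_\nu-C(k_\nu-1)\|\le7L$. After a tracking block this follows from (7). Otherwise, $C$ moves by at most $2L$ over the three steps used, and the linear system has error at most $28\sqrt3L/8\le7L$. All ranges are thus at most $7+7L+NL+L\le\ell$.

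Finally, (S3) cannot occur, since $f\in V_{\nu+1}$.

*Step 2: the chosen orbit approaches the true one.* Let $(g,W)$ be the chosen pair. Since $(f,S)$ is feasible, its score bounds the chosen score. By (9), $\delta_\nu\le v_\nu$ whenever $v_\nu<1$. By (7), and because (5) gives $\sigma_\nu\ge2^{-\nu}$, we also have $\delta_\nu\le\sigma_\nu$ whenever $\sigma_\nu<1$.

Suppose that $\delta_\nu\le\delta_*$. Then $\delta_\nu\le\min\{v_\nu,\sigma_\nu\}$ in all cases, and $J_\nu$ is $\delta_\nu$-excited. By the definition of the score, $W$ is a matching $\delta_\nu$-orbit of $f$ on $J_\nu$. The event $\mathcal B(f,\cdot,\delta_\nu)$ fails on at least one of the $R$ intervals. Therefore

$$|W[k^*]-S[k^*]|\le\delta_\nu^\kappa\quad\text{for some }k^*\in J_\nu. \tag{10}$$

*Step 3: block $\nu+1$ is sound.* Require $\Lambda\ge\delta_*^{-\chi}$. If $\sigma_{\nu+1}<1$, then $\delta_\nu\le\delta_\nu^+\le\delta_*$, so (10) holds. Both $W$ and $S$ are $\delta_\nu^+$-orbits of $f$ on $[k_\nu,k_{\nu+3})$. By (3) and (4), for $k^*\le k<k_{\nu+3}$,

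$$|W[k]-S[k]|\le c(\delta_\nu^+)^{\kappa\alpha^{3N}},\qquad \Delta_{\nu+1}(S[k])\le c(\delta_\nu^+)^\chi .$$

These constants do not depend on $\Lambda$. A sufficiently large $\Lambda$ gives (7) for block $\nu+1$.

*Step 4: (S4) does not occur.* If $v_\nu\le\delta_*$, then $\delta_\nu\le v_\nu$ and (10) holds. By (9), $S$ is a $v_\nu$-orbit of the chosen law $g$ on $[k_\nu,k_{\nu+3})$. Applying (3) to $g$ gives

$$|W[k]-S[k]|\le c\,v_\nu^{\kappa\alpha^{3N}}\qquad(k^*\le k<k_{\nu+3}).$$

By (4) and (9), these windows of $W$ have disagreement at most $cv_\nu^\chi$. The earlier ones have disagreement at most $\delta_\nu$. Thus $\delta_\nu^+\le cv_\nu^\chi$, and

$$\sigma_{\nu+1}\le c\,v_\nu^{\chi^2}.$$

After enlarging $c$, this also holds when $v_\nu>\delta_*$. Every sum in (S4) is therefore at most $1+c\sum_\nu v_\nu^{K+1}$. By (8), this is bounded by a constant that does not depend on $B$. Taking $B$ to be that constant completes the induction. ∎

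**Theorem 3 (Main result).** Let Assumptions 1–3 hold. For any initial positions of the agents, the estimator (5) and the controller (6), with the stopping rules (S1)–(S4), achieve exact encirclement almost surely. More precisely, almost surely the forecast is defined at all large times and

$$\hat S(k)-S(k)\to0,\qquad p_{1C}(k)+p_{2C}(k)\to0,\qquad E(k)\to0 .$$

Moreover, almost surely $\liminf_k l_{ij}(k)\ge b$ for all $i,j$, and $\sum_kE(k)^{p}<\infty$ for some finite, possibly random, exponent $p$.

*Proof.* If every trial stopped, Lemma 1 would give infinitely many trials whose class fits the motion from their start. By Theorem 2, each of them stops with conditional probability at most $1/2$. Hence, almost surely, some trial never stops.

The class of this last trial need not fit the motion, so from here on we use only the stopping rules. By (S4), $\sum_\nu\sigma_\nu^\omega\le B$. Thus $\sigma_\nu\to0$, and all late blocks are tracking blocks.

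Fix the index of a trial. Call a step $k\in J_\nu$ of it *critical* if

$$(2\ell+1)^2\sigma_\nu\le\tfrac12\qquad\text{and}\qquad|\hat S(k)-S(k)|>\sigma_\nu^\kappa .$$

By Assumption 2, whether a step is critical is determined before its perturbations are drawn. Apply Lemma 2 with $\epsilon=\sigma_\nu$ and $\rho=\sigma_\nu^\kappa$. A critical step passes (S1) and (S2) with conditional probability at most

$$(2\ell+1)^2\sigma_\nu^{2-4\kappa}\le\tfrac12 .$$

The probability that this trial survives infinitely many critical steps is therefore zero.

There are countably many trials, so almost surely the last one satisfies $|\hat S(k)-S(k)|\le\sigma_\nu^\kappa$ at all late steps. The errors in the center and the radius are at most $|\hat S-S|$ and $2|\hat S-S|$, respectively. Consequently,

$$E(k)\le3|\hat S(k)-S(k)|+\eta(k)\le4\sigma_\nu^\kappa\qquad(k\in J_\nu,\ \nu\text{ large}).$$

All assertions follow, with $p=\omega/\kappa$. ∎

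**Remark 3.** The estimator optimizes over a function class, and its constants are very large. Theorem 3 gives no collision guarantee or prescribed input bound during the transient.

## V. Examples and Counterexamples

**Admissible motions.** Suppose that each $h_j(k)$ is a common constant velocity plus finitely many sinusoids with unknown frequencies in $(0,\pi]$. The mutual distances are bounded, and each $h_j$ satisfies a linear recurrence, which is a translation-invariant Lipschitz law. Theorem 3 therefore applies.

It also applies to every bounded trajectory of a $C^1$ recurrence, with arbitrary coupling. One example is the chaotic motion in which each coordinate follows $z\mapsto4z(1-z)$ on $[0,1]$.

**The critical exponent.** The auxiliary symbols in the next two proofs are independent of the design constants of Section III.

**Theorem 4.** Let $M\ge1$, and fix initial agent positions and any controller allowed by Assumption 1. There is a fixed bounded trajectory, with targets $2,\dots,M$ at rest and $h_1(k)=f(s_1(k))$ for all $k\ge0$, such that $f$ is $1/3$-Hölder and, almost surely,

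$$\limsup_{k\to\infty}\|p_{1C}(k)+p_{2C}(k)\|\ge\gamma_1/8 .$$

*Proof.* Let $Q=[1,2]^3$. We use the Hilbert curve $H:[0,1]\to Q$, which is $1/3$-Hölder and carries the uniform distribution to the uniform distribution [16].

*Step 1: a coordinate that two ranges can miss.* Choose three non-collinear interior points of $Q$. Take $\rho>0$ so small that the closed balls of radius $2\rho$ around them are disjoint and lie in $Q$, and that every line is at least $4\rho$ from one of the points. Let $\phi(x)$ be the truncation to $[0,1]$ of $\rho^{-1}\operatorname{dist}(x)-1$, where $\operatorname{dist}(x)$ is the distance to the nearest of the three points.

Fix the agents' positions, a line through them, and a chosen point $z$ at least $4\rho$ from this line. Both ranges of $x$ are functions of the pair $\zeta(x)$ formed by its distance from the line and its coordinate along the line.

If $\|\zeta-\zeta(z)\|<\rho$, the circle with coordinates $\zeta$ passes within $\rho$ of $z$ and has radius at least $3\rho$. It therefore contains an arc in $Q$ on which $\phi$ takes every value in $[0,1]$. Since $\rho\phi$ is $1$-Lipschitz, the part of this arc where $\phi\in U$ has length at least $\rho\operatorname{Leb}(U)$, for every Borel set $U\subset[0,1]$.

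Volume is the product of $d\zeta$ and arc length. Hence, for $X$ uniform in $Q$,

$$\operatorname{Law}\big(\text{ranges of }X,\ H(\phi(X))\big)\ \ge\ c_0\,\mu\otimes\operatorname{Unif}(Q),\qquad c_0=\pi\rho^3, \tag{11}$$

where $\mu$ is a probability measure depending on the agents' positions.

*Step 2: a random trajectory.* For $t\ge0$, put $\varrho_t=4^{-3^t}$ and $Q_t=\varrho_tQ$, so that $\varrho_t=\varrho_{t-1}^3$ for $t\ge1$. Define

$$F(x)=\varrho_{t-1}H(\phi(x/\varrho_t))\in Q_{t-1}\qquad(x\in Q_t,\ t\ge1).$$

Let $t_\nu$ be the least $t\ge1$ with $\varrho_t\le1/\nu$. Target 1 makes consecutive excursions $\nu=1,2,\dots$. Excursion $\nu$ starts at $X_\nu\in Q_{t_\nu}$ and follows $F$ until it reaches a point $Y_\nu\in Q_0$. The next position is $X_{\nu+1}$.

Independently of the controller's random numbers, draw $X_\nu$ uniformly, conditioned on

$$\|Y_\nu-Y_{\nu'}\|\ge\varrho_0/(10\nu')\qquad\text{for all }\nu'<\nu. \tag{12}$$

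The excluded balls occupy less than a quarter of $Q_0$. By iterating (11), the conditioning event has positive probability.

*Step 3: every realization is Hölder.* We check that

$$\|s_1(k+1)-s_1(k'+1)\|\le c\,\|s_1(k)-s_1(k')\|^{1/3}$$

in three cases.

- For two positions in the same $Q_t$ with $t\ge1$, it follows from $\varrho_{t-1}=\varrho_t^{1/3}$.
- Positions in $Q_t$ and $Q_{t'}$ with $t<t'$ are at least $\varrho_t$ apart. Their successors have norm at most $2\sqrt3\,\varrho_t^{1/3}$.
- The successors of $Y_{\nu'}$ and $Y_\nu$ with $\nu'<\nu$ have norm at most $2\sqrt3/\nu'$, so (12) applies.

The trajectory is bounded, so $h_1(k)$ is also a $1/3$-Hölder function of $s_1(k)$. This function extends to $\mathbb R^3$ by [14].

*Step 4: infinitely many errors.* Condition on the controller's random numbers and on the earlier excursions. First let $X_\nu$ be uniform, without (12). Apply (11) at each step, with the agents' positions determined by the preceding ranges. The joint law of the ranges measured before the arrival at $Y_\nu$ and of $Y_\nu$ itself then dominates

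$$c_0^{t_\nu}\,\mu'\otimes\operatorname{Unif}(Q_0)$$

for some probability measure $\mu'$. Conditioning on (12) preserves this lower bound outside the excluded balls.

At the time of arrival, $p_{1C}+p_{2C}=2\gamma_1(\hat Y-Y_\nu)$, where $\hat Y$ is a function of the preceding ranges. A ball of radius $\varrho_0/4$ occupies less than a quarter of $Q_0$. Hence the AS error is at least $\gamma_1\varrho_0/2=\gamma_1/8$ with conditional probability at least $c_0^{t_\nu}/2$.

Since $t_\nu=O(\log\log\nu)$, these probabilities have an infinite sum. By Lévy's extension of the Borel–Cantelli lemma [17], adapted events whose conditional probabilities have an infinite sum occur infinitely often almost surely. Fubini's theorem now gives a fixed trajectory on which the controller fails with probability one. ∎

**The need for randomization.** Against a deterministic controller, a target can move along the circles that the ranges do not resolve.

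**Theorem 5.** Let $M\ge2$, and let every $e(k)$ be horizontal. For every deterministic controller allowed by Assumption 1 and any initial agent positions, exact encirclement fails on some bounded trajectory of the following kind. Targets $2,\dots,M$ are at rest, and $h_1(k)=f(s_1(k))$ for all sufficiently large $k$, with $f$ Lipschitz.

*Proof.* Keep target 1 at the origin and the other targets at fixed points of height one. If the controller fails on this motion, we are done. Otherwise, from some time $k_0$ on, the distance from the origin to the line through the agents is bounded and at least $\rho=(1-\gamma_1)/2$.

Let $o_k$ be the point of this line nearest the origin. Let $z_k$ be a unit vector perpendicular to the line and to $o_k$, and put $\zeta_k=(o_k,z_k)$. For $0\le a\le\rho$, the point

$$\Gamma(\zeta_k,a)=\frac{a^2}{2\|o_k\|^2}\,o_k+a\sqrt{1-\frac{a^2}{4\|o_k\|^2}}\;z_k$$

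has norm $a$ and the same two ranges as the origin. The map $\Gamma$ is Lipschitz on a compact set containing all these arguments.

By a diagonal argument, there is a sequence of times $k$ along which $\zeta_{k-t}$ converges to a limit $\zeta_t^*$ for every $t\ge0$. Starting from $n_1=1$, choose $k_\nu>k_{\nu-1}+n_\nu$ such that

$$\|\zeta_{k_\nu-t}-\zeta_t^*\|\le2^{-\nu}4^{-n_\nu}\qquad(0\le t\le n_\nu),$$

and set $n_{\nu+1}=k_\nu-k_{\nu-1}$. The numbers $n_\nu$ increase strictly.

A time $k\in(k_{\nu-1},k_\nu]$ has *level* $t=k_\nu-k$. Put

$$a_k=\tfrac12\rho\,4^{-t}\tau_k,\qquad \tau_k=\begin{cases}1+2^{-\nu-1},&t\le n_\nu,\\ 2,&t>n_\nu.\end{cases}$$

Define a new motion by $s_1(k)=0$ for $k\le k_0$ and $s_1(k)=\Gamma(\zeta_k,a_k)$ afterwards.

By induction, the controller receives the same ranges as before and produces the same positions. At each time $k_\nu$, however, the center is displaced by at least $\gamma_1\rho/2$. Thus AS fails on the new motion.

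It remains to verify the Lipschitz property. Since $\|s_1(k)-s_1(k')\|\ge|a_k-a_{k'}|$, it suffices to show that, for distinct $k,k'>k_0$,

$$\|s_1(k+1)-s_1(k'+1)\|\le c\,|a_k-a_{k'}|. \tag{13}$$

Note that $a_{k+1}\le4a_k$ and $a_{k_\nu+1}\le\rho\,4^{-\nu-1}$. Each level carries the value $\tau=2$ at most once, because the level ranges $(n_\nu,n_{\nu+1})$ are disjoint.

Suppose that the two levels differ, or that one of the times has $\tau=2$. The larger of $a_k,a_{k'}$ is then at least $8/5$ times the smaller. The left side of (13) is at most $8\max\{a_k,a_{k'}\}$, so (13) holds.

Otherwise, the times belong to indices $\nu<\nu'$ and share a level $t\le n_\nu$. Then

$$|a_k-a_{k'}|\ge\rho\,4^{-t}2^{-\nu-3}.$$

If $t=0$, both successors have norm at most $\rho\,4^{-\nu-1}$, which gives (13). If $t\ge1$, then

$$|a_{k+1}-a_{k'+1}|=4|a_k-a_{k'}|,\qquad \|\zeta_{k+1}-\zeta_{k'+1}\|\le2^{1-\nu}4^{-n_\nu},$$

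and (13) follows because $\Gamma$ is Lipschitz. Extension by [14] gives $f$. ∎

## VI. Conclusion

Under Assumptions 1–3, two agents with exact ranges can encircle a group of targets with asymptotically zero error, without knowing the motion law or any bound on it. The controller forecasts with the explanation of the data on which the surviving laws agree best, and it raises its random excitation ahead of their disagreement.

For independent targets, the Hölder exponents $\alpha\le1$ for which this guarantee is possible are exactly those above $1/3$. For two or more targets and a horizontal orbit, the guarantee requires randomization. We have not shown that the bound $1-2/(3q)$ is sharp for $q\ge2$. Efficient implementation, range noise and input saturation also remain to be studied.
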